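\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Unbiased Estimation for Stationary Distributions of McKean--Vlasov SDEs with Finite Variance and Finite Expected Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of $\pi(\varphi)$, where $\pi$ is the stationary distribution of a dissipative McKean--Vlasov stochastic differential equation (MVSDE) and $\varphi$ is Lipschitz. Awadelkarim, Chada and Jasra gave an unbiased estimator and left open whether finite variance and finite expected cost can be attained. We construct an unbiased estimator that has finite variance under assumptions weaker than theirs. Suppose in addition that the dimension is one, or that the interaction kernel inside the diffusion coefficient has a H\"older gradient in the state variable. Then the expected cost is finite too. In fact, variance $\varepsilon^2$ is reached at expected cost $\mathcal O(\varepsilon^{-2+\gamma})$ for some $\gamma>0$, which is below the Monte Carlo cost. The additional condition is void if the noise does not depend on the law. All other data need only be Lipschitz, and the noise may be multiplicative and degenerate.
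\end{abstract}

\section{Introduction}

This article concerns the McKean--Vlasov equation \cite{mck,szn}
\begin{equation}\label{eq:sde}
dX_t=a\big(X_t,\overline\xi_1(X_t,\mu_t)\big)dt+b\big(X_t,\overline\xi_2(X_t,\mu_t)\big)dW_t,
\qquad \overline\xi_j(x,\mu)=\int\xi_j(x,y)\mu(dy).
\end{equation}
Here $\mu_t$ is the law of $X_t\in\R^d$, and $W$ is a $d$-dimensional Brownian motion. The coefficients are $a:\R^d\times\R\to\R^d$ and $b:\R^d\times\R\to\R^{d\times d}$, and the kernels are $\xi_1,\xi_2:\R^{2d}\to\R$. Such equations describe one member of a large interacting population, and the stationary distribution $\pi$ describes its equilibrium. We wish to compute $\pi(\varphi)=\int\varphi\,d\pi$. A particle simulation is biased by its time step, its population size and its time horizon.

Biased approximations of $\pi$ have been built from particle systems and ergodic averages \cite{alrachid}, from self-interacting processes \cite{abck,cp,du}, and from Langevin samplers when the model has gradient structure \cite{kook}. On a finite horizon, multilevel methods bring the cost of accuracy $\varepsilon$ close to $\varepsilon^{-2}$ under smoothness or structural conditions \cite{ht,hkn,stt,st}. For Lipschitz data with an interaction of the form $\E[\psi(X_t)]$, Bouillon and Samaey \cite{bs} recently obtained the cost $\mathcal O(\varepsilon^{-2-\gamma})$ for every $\gamma>0$, again on a finite horizon and with a bias.

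The closest work is that of Awadelkarim, Chada and Jasra \cite{acj}. They randomize the discretization level and the horizon in the manner of \cite{mcl,rg}. Their main theorem states that the resulting estimator is unbiased for bounded Lipschitz $\varphi$. Its integrability is the subject of a separate assumption, which they test numerically. They conjecture a variance bound, and list finite variance and finite cost as open problems. Even the conjectured bound would not give both, since an Euler level of step $\Delta$ contributes variance of order $\Delta$ at a cost of at least $\Delta^{-1}$. We therefore change the estimator.

\subsection{Contributions}

Our results, stated precisely in Theorem~\ref{thm:main}, are as follows.
\begin{itemize}
\item Under conditions weaker than (A1--2) of \cite{acj}, we give an unbiased estimator with finite variance. Integrability is proved, and the kernels and $\varphi$ may be unbounded. The cost has a finite moment of any prescribed order below one.
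\item If also $d=1$, or $\nabla_x\xi_2$ is H\"older in $x$, the estimator has finite variance and finite expected cost simultaneously. No smoothness of $a$, $b$, $\xi_1$ or $\varphi$ is needed, and no ellipticity.
\item In that case, variance $\varepsilon^2$ costs $\mathcal O(\varepsilon^{-2+\gamma})$ with $\gamma>0$, all kernel evaluations included. We know of no bound of order $\varepsilon^{-2}$ in the literature for this class of stationary problems, even for biased methods.
\end{itemize}

Several ingredients come from earlier work. We use multilevel Monte Carlo \cite{giles} inside a Picard iteration, as in \cite{stt}, and we approximate the interaction by the multilevel parametric integration of Heinrich \cite{hein}. The drift is randomized in the spirit of \cite{bg,kw}. Replacing iterated integrals by variables with matching moments is the idea behind the couplings of Davie \cite{davie} and of Flint and Lyons \cite{fl}; we estimate the error of such a replacement through Lindeberg's exchange argument \cite{lind}. We also use stratified sampling \cite{haber}, an exactly computed coarsest level \cite{mss}, and medians of independent runs \cite{jvv}. The task here is to keep a gain over Monte Carlo when the coefficients depend nonlinearly on the unknown $\pi$.

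Section~\ref{sec:method} describes the method. Section~\ref{sec:theory} contains the assumptions, the main theorem and a discussion of its limits, and Section~\ref{sec:conc} concludes. The supporting estimates are proved in the appendix.

\section{Method}\label{sec:method}

\subsection{Overview of the Method and the Notation}

Fix $\varepsilon\in(0,1/2]$. We first build an approximation $\mathcal A(\varepsilon)$ of $\pi(\varphi)$ with error of order $\varepsilon$. Once its cost is below $\varepsilon^{-2}$ by a power of $\varepsilon$, one randomization removes the bias.

The construction uses constants of the model. The constants $\ell_1,\ell_2>0$, $\rho\in(0,1)$ and $\alpha\in[0,1]$ are defined in Section~\ref{sec:ass}, and $\beta\in(0,1]$ comes from Lemma~\ref{lem:euler}. With a parameter $r\in(0,1/64]$, to be chosen later, set
\[
\chi=\frac{\beta}{16d},\qquad \omega=\frac{\beta r}{2},\qquad \kappa=\frac{\chi\omega}{6}.
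\]
Let $\Pi$ be the projection onto $[-\Lambda,\Lambda]^d$, where $\Lambda=\varepsilon^{-2/\beta}$. Let $\pi^\Lambda$ be the stationary law of \eqref{eq:sde} with the kernels $\xi_j(\Pi x,y)$. It is within $\mathcal O(\varepsilon)$ of $\pi$, and it is invariant for the ordinary SDE with coefficients
\[
\bar a(x)=a\big(x,\overline\xi_1(\Pi x,\pi^\Lambda)\big),\qquad
\bar b(x)=b\big(x,\overline\xi_2(\Pi x,\pi^\Lambda)\big).
\]
A \emph{field} is a pair $\zeta=(\zeta_1,\zeta_2)$ of real Borel functions on $\R^d$. It has \emph{accuracy} $e$ if
\[
\sup_x\big|\zeta_j(x)-\overline\xi_j(\Pi x,\pi^\Lambda)\big|\le\ell_je,\qquad j=1,2.
\]
We compute fields $\zeta^0,\zeta^1,\dots$ with intended accuracies $\eta_n=\eta_0\{(1+\rho)/2\}^n$, where $\eta_0\le1/3$ is a small constant. Stage $n$ produces $\zeta^{n+1}$ from $\zeta^0,\dots,\zeta^n$. Within that stage we write $\eta=\eta_n$ and
\[
T=\lceil\log^2(1/\eta)\rceil,\qquad l_*=\lceil\chi\log_2(1/\eta)\rceil,\qquad
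L=\Big\lceil\frac{4}{2+\kappa}\log_2(1/\eta)\Big\rceil.
\]
Random variables are drawn independently unless a coupling is specified. We write $\lfloor t\rfloor_\tau=\tau\lfloor t/\tau\rfloor$, and $\Phi$ is the standard normal distribution function.

\subsection{Discretization}

Level $l\in\{l_*,\dots,L\}$ has the following parameters, whose dependence on $l$ is usually suppressed:
\begin{gather*}
\Delta=2^{-l},\quad h=2^{-\lfloor(1-\omega)l\rfloor},\quad H=2^{-\lfloor4rl\rfloor},\quad R=\Delta^{-r},\quad \delta=\Delta^{1/2+\kappa},\\
\theta=\delta/\sqrt h,\quad s=\delta\sqrt H,\quad p=\lceil\Delta^{-(\omega-\kappa)/(d+1)}\rceil,\quad m=p^{d+1}.
\end{gather*}
Put $\Delta'=\Delta/2$ if $l<L$, and $\Delta'=2^{-\lceil(1+\kappa)L\rceil}$ if $l=L$. We divide $[0,T]$ into \emph{blocks} of length $H$, blocks into \emph{steps} of length $h$, and steps into \emph{substeps} of length $\tau\in\{\Delta,\Delta'\}$.

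Let $j(l)$ be the least $j\le n$ with $\eta_j\le\delta$, or $n$ if there is none. Set $e=\eta_{j(l)}$ and
\[
\tilde b(x)=b\big(x,\zeta_2^{j(l)}(x)\big),\qquad
\sigma(x)=\frac{\tilde b(x)}{\max\{1,|\tilde b(x)|/R\}},\qquad
g_x(y)=\tilde b\big(x+\sigma(x)y\big)-\tilde b(x).
\]

\paragraph{The drift.}
Let $a^{(j)}(y)=a(y,\zeta_1^j(y))$ and $\tilde a=a^{(n)}$. With Bernoulli variables $B_j$ of means $\mathsf p_j=\min\{1,\eta_j^2/\theta^2\}$, define
\begin{equation}\label{eq:drift}
\widehat A(x)=a^{(0)}(y)+\sum_{j=1}^n\frac{B_j}{\mathsf p_j}\big\{a^{(j)}(y)-a^{(j-1)}(y)\big\},\qquad y=x+\sigma(x)\sqrt t\,Z.
\end{equation}
Here $Z\sim\mathcal N(0,I_d)$, and $t$ is uniform on $\{0,\tau,\dots,h-\tau\}$. Terms with $B_j=0$ are not evaluated.

\paragraph{The corrections.}
For a Brownian path $W$ on $[0,h]$ with $W_h=w$, put
\[
I_\tau(x,W)=\int_0^hg_x(W_{\lfloor t\rfloor_\tau})\,dW_t,\qquad \mathsf c(x,w)=\E[I_\tau(x,W)\mid W_h=w].
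\]
For $v\in(0,1)^{d+1}$ let $u=\lfloor hv_0\rfloor_\tau/h$, $Z=(\Phi^{-1}(v_1),\dots,\Phi^{-1}(v_d))$ and $y=uw+\sqrt{hu(1-u)}\,Z$. Set
\begin{equation}\label{eq:ups}
\Upsilon(v)=g_x(y)w-\{g_x(y)-g_x(uw)\}\sqrt{\frac{hu}{1-u}}\,Z.
\end{equation}
We shall see that $\int\Upsilon(v)dv=\mathsf c(x,w)$. Divide the unit cube into $m$ cubes of side $1/p$, draw one uniform point in each, and let $\hat{\mathsf c}$ be the average of $\Upsilon$ over these points. Let $\hat{\mathsf c}'$ be a second such average. The \emph{full} and \emph{sparse} corrections are
\begin{equation}\label{eq:psi}
\Psi^{\mathsf F}=I_\tau(x,W)+\frac{\hat{\mathsf c}-\hat{\mathsf c}'}{\sqrt2},\qquad
\Psi^{\mathsf S}=\hat{\mathsf c}+B\sqrt{R/2}\,\{I_\tau(x,W')-I_\tau(x,W'')\}.
\end{equation}
Here $B$ is Bernoulli with mean $1/R$. The paths $W',W''$ are conditionally independent Brownian bridges from $0$ to $w$, generated only if $B=1$. Given $w$, the two corrections have the same mean and covariance. The sparse one needs $\mathcal O(m)$ evaluations of $\tilde b$ on average, far fewer than $h/\tau$.

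\paragraph{The schemes.}
Start from $x_0=0$. For $0\le i<T/h$, draw $w_i\sim\mathcal N(0,hI_d)$, $G_i\sim\mathcal N(0,I_d)$, a copy $\widehat A_i$ of \eqref{eq:drift}, and a correction $\Psi_i$ at $(x_i,w_i)$. Set
\begin{equation}\label{eq:scheme}
x_{i+1}=x_i+h\widehat A_i(x_i)+\tilde b(x_i)w_i+\mathbf 1_{\{(i+1)h\in H\mathbb N\}}\Big(sG_i+\sum_{j=i+1-H/h}^{i}\Psi_j\Big).
\end{equation}
Thus the corrections are held back until their block ends. The law of $x_{T/h}$ is denoted by $\mathsf F_{l,\tau}$ if all corrections are full, and by $\mathsf S_{l,\tau}$ if all are sparse.

\paragraph{The lattice chain.}
Given a field $\zeta$ and a step $\Delta$, let $[\cdot]$ round down to $\Delta^2\mathbb Z^d$. Put $Y_0=0$ and
\begin{equation}\label{eq:lattice}
Y_{k+1}=\Big[Y_k+\Delta a(Y_k,\zeta_1(Y_k))+b(Y_k,\zeta_2(Y_k))\,[W_{(k+1)\Delta}-W_{k\Delta}]\Big].
\end{equation}
Let $Y^\circ=Y_{T/\Delta}$ if all states and rounded increments up to time $T$ have norm at most $\Delta^{-4/\beta}$, and let $Y^\circ=0$ otherwise. The law $\nu^\circ$ of $Y^\circ$ is computed exactly by a finite forward recursion. Stage $n$ uses $\Delta=\Delta_{l_*}$ and $\zeta=\zeta^{j(l_*)}$.

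\subsection{Overall Strategy}

\subsubsection{Links between the Schemes}

A \emph{link} from a law $\nu$ to a law $\nu'$ is a random triple $(\mathsf w,Y,Y')\in\R\times\R^d\times\R^d$ such that
\[
\E\big[\mathsf w\{f(Y)-f(Y')\}\big]=\nu'(f)-\nu(f)\qquad\text{for all Lipschitz }f.
\]
We begin with a link $\nu^\circ\to\mathsf F_{l_*,\Delta_{l_*}}$, assigned to level $l_*$. Each level $l<L$ has the four links
\[
\mathsf F_{l,\Delta}\to\mathsf S_{l,\Delta}\to\mathsf S_{l,\Delta'}\to\mathsf F_{l,\Delta'}\to\mathsf F_{l+1,\Delta_{l+1}}.
\]
Level $L$ has only the first two, so the sequence ends at $\mu:=\mathsf S_{L,\Delta'}$. There are three types of link.
\begin{enumerate}
\item[(a)] For the initial link, and between two full schemes, drive both by one Brownian motion.
\item[(b)] Between two sparse schemes, share $w_i$, $B$, $W'$ and $W''$ at every step.
\item[(c)] From a full to a sparse scheme, use Algorithm~\ref{alg:link}. For the reverse direction, change the sign of $\mathsf w$.
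\end{enumerate}
In (a) and (b) we take $\mathsf w=1$, and $Y\sim\nu'$ and $Y'\sim\nu$ are the two outputs.

\begin{algo}[Link from $\mathsf F_{l,\tau}$ to $\mathsf S_{l,\tau}$]\label{alg:link}\leavevmode
\begin{enumerate}
\item Draw $i\in\{0,\dots,T/h-1\}$ and $\varsigma\in\{-1,1\}$ uniformly. Draw $\Theta$ with density $3(1-t)^2$ on $[0,1]$, and $G\sim\mathcal N(0,I_d)$.
\item Run \eqref{eq:scheme} to the end of the block containing step $i$, with sparse corrections before step $i$ and full ones after it. Take $\Psi_i$ sparse if $\varsigma=1$, and full otherwise. In the last update, omit the term multiplied by $s$ and replace $\Psi_i$ by $\Theta\Psi_i$. Call the result $z$.
\item Continue to time $T$ with full corrections, from $z+sG$ and from $z$, using the same new randomness for both. Call the outputs $Y$ and $Y'$.
\item Return $(\mathsf w,Y,Y')$, where
$\displaystyle \mathsf w=\frac{\varsigma T}{3hs^3}\big\{\langle G,\Psi_i\rangle^3-3|\Psi_i|^2\langle G,\Psi_i\rangle\big\}$.
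\end{enumerate}
\end{algo}

For a link of level $l$, put $V=\Delta$ if it has type (b), and $V=\Delta^{1+\kappa/2}$ otherwise. Put $N=\lceil T^{c_*}V\eta^{-2}\rceil$, with a large constant $c_*$. A \emph{replicate} stores $N$ independent copies of each link, the law $\nu^\circ$, and $\lceil1/\eta\rceil$ independent draws from $\nu^\circ$. For $M\in\mathbb N\cup\{\infty\}$ it defines
\begin{equation}\label{eq:nu}
\nu_M(f)=\nu^\circ_M(f)+\sum_{\text{links}}\frac1{N\wedge M}\sum_{k=1}^{N\wedge M}\mathsf w_k\{f(Y_k)-f(Y_k')\}.
\end{equation}
Here $\nu_M^\circ=\nu^\circ$ if $M\ge1/\eta$; otherwise it is the empirical law of the first $M$ draws. The sum telescopes in expectation, so $\E\nu_M(f)=\mu(f)$ for every $M$. We generate an odd number $J$ of independent replicates, with $J$ of order $\log(1/\varepsilon)$, and write $\hat\nu_M(f)$ for the median of their values.

\subsubsection{Updating the Field}\label{sec:update}

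Let $k_*=\lceil2\log_2(1/\eta)\rceil$. For $0\le k\le k_*$, let $Q_k(x)$ be the half-open dyadic cube of side $2^{-k}$ containing $\Pi x$. The \emph{nodes} of a cube are its lowest corner and the $d$ adjacent corners. With $v$ the lowest corner of $Q_{k_*}(x)$, set
\[
\zeta_1^{n+1}(x)=\hat\nu_\infty\big(\xi_1(v,\cdot)\big).
\]
For a cube $Q$ of side $2^{-k}$, let $\mathcal I_Q(\cdot,y)$ be the affine function that agrees with $\xi_2(\cdot,y)$ at the nodes. If $k=0$, put $\mathcal D_Q=\mathcal I_Q$ and $M_0=\infty$. If $k\ge1$ and $Q^-$ is the parent of $Q$, put
\[
\mathcal D_Q=\mathcal I_Q-\mathcal I_{Q^-},\qquad M_k=\big\lceil T^{c_*}4^{-k(1+\alpha)}\eta^{-2}\big\rceil.
\]
Let $\widehat{\mathcal D}_Q$ be the affine function with value $\hat\nu_{M_k}(\mathcal D_Q(z,\cdot))$ at each node $z$. Set
\[
\zeta_2^{n+1}(x)=\sum_{k=0}^{k_*}\widehat{\mathcal D}_{Q_k(x)}(\Pi x).
\]
These functions are determined by the stored replicates and are not tabulated in advance. A later run of \eqref{eq:scheme} computes $\widehat{\mathcal D}_Q$ when it first needs it, and keeps it in a balanced search tree.

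\subsubsection{Final Methodology and Estimator}

We normalize $\varphi$ so that $|\varphi|_\Lip\le1$.

\begin{algo}[The approximation $\mathcal A(\varepsilon)$]\label{alg:approx}\leavevmode
\begin{enumerate}
\item Compute $\zeta^0$ by iterating the lattice chain, as in Lemma~\ref{lem:lattice}.
\item Perform stages $0,1,\dots,n$, where $n$ is the first index with $\eta_n\le\varepsilon$. Record $\hat\nu_\infty(\varphi)$ from the last stage. If the work exceeds the budget fixed in the proof of Theorem~\ref{thm:approx}, stop and record $\varphi(0)$.
\item Take the median of $C\log(1/\varepsilon)$ independent repetitions of step 2. Return its projection onto $[\varphi(0)-C,\varphi(0)+C]$, where $C$ is a large constant.
\end{enumerate}
\end{algo}

Finally, given $\gamma\in(0,1)$, draw $K\ge1$ with probabilities $\PP_K(k)\propto2^{-(2-\gamma/2)k}$. Using three independent calls of Algorithm~\ref{alg:approx}, return
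\begin{equation}\label{eq:est}
\widehat\pi_\varepsilon(\varphi)=\mathcal A(\varepsilon)+\frac{\mathcal A(2^{-K}\varepsilon)-\mathcal A(2^{1-K}\varepsilon)}{\PP_K(K)}.
\end{equation}

\section{Theoretical Results}\label{sec:theory}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|_q$ for the $L^q$ norm, and $|f|_\Lip$ for the Lipschitz constant of $f$. The Wasserstein distances are $\cW_q$, and $\mathcal P_2$ is the set of laws with a finite second moment.

One unit of cost is charged for each evaluation of $a,b,\xi_1,\xi_2$ or $\varphi$, and for each uniform random number. One unit is also charged for each operation on real numbers, including integer parts, elementary functions, $\Phi$ and $\Phi^{-1}$. Constants and tuning parameters may depend on $d$, on $r$, on the Lipschitz, H\"older and dissipativity constants below, and on a bound for $a,b,\xi_1,\xi_2$ at the origin.

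\subsection{Assumptions}\label{sec:ass}

\begin{itemize}
\item[\textbf{(H1)}] The functions $a,b,\xi_1,\xi_2$ are globally Lipschitz. We fix positive constants such that
\begin{gather*}
|a(x,z)-a(x,z')|\le L_a|z-z'|,\qquad |b(x,z)-b(x',z')|\le L_b(|x-x'|+|z-z'|),\\
|\xi_j(x,y)-\xi_j(x',y')|\le\ell_j(|x-x'|+|y-y'|).
\end{gather*}
\item[\textbf{(H2)}] For all $x,x',z$ we have $\langle x-x',a(x,z)-a(x',z)\rangle\le-\lambda|x-x'|^2$, where
\[
2\lambda>4L_a\ell_1+L_b^2(1+2\ell_2)^2.
\]
\item[\textbf{(H3)}] Either $d=1$, or $\xi_2$ is differentiable in $x$ and, for some $\alpha\in(0,1]$,
\[
\sup_y|\nabla_x\xi_2(x,y)-\nabla_x\xi_2(x',y)|\le C|x-x'|^\alpha.
\]
\end{itemize}
If $d=1$, or if (H3) is not assumed, the method is run with $\alpha=0$.

Conditions (A1--2) of \cite{acj} imply (H1--2). They require in addition that $a$ be continuously differentiable and the kernels be bounded, and their dissipativity condition is at least as strong as $2\lambda>4L_a\ell_1+L_b^2(2+2\ell_2)^2$. We do not use their integrability assumption (A3). Condition (H3) holds whenever $\xi_2(x,y)$ depends only on $y$. In particular, it is no restriction when $b$ does not depend on the law, since we may then take $\xi_2=0$.

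Define
\[
c_1=2\lambda-3L_a\ell_1-L_b^2(1+\ell_2)(1+2\ell_2),\qquad c_2=L_a\ell_1+L_b^2\ell_2(1+2\ell_2),\qquad \rho=\sqrt{c_2/c_1}.
\]
The inequality in (H2) says that $c_1>c_2$, so $\rho\in(0,1)$. By Lemma~\ref{lem:euler}, there is a unique stationary law $\pi\in\mathcal P_2$.

\subsection{Unbiasedness, Variance and Cost}

\begin{theorem}\label{thm:main}
Assume (H1--2). The estimator \eqref{eq:est} can be tuned so that, for all $\varepsilon\in(0,1/2]$ and all $\varphi$ with $|\varphi|_\Lip\le1$,
\[
\E[\widehat\pi_\varepsilon(\varphi)]=\pi(\varphi),\qquad \Var[\widehat\pi_\varepsilon(\varphi)]\le C\varepsilon^2,
\]
and so that its cost satisfies the following bounds.
\begin{enumerate}
\item[(i)] If (H3) holds, then for some $\gamma>0$,
\[
\E[\mathrm{cost}]\le C\varepsilon^{-2+\gamma}.
\]
\item[(ii)] Without (H3), for any prescribed $q\in(0,1)$ and $\gamma_0>0$,
\[
\E[\mathrm{cost}^q]^{1/q}\le C\varepsilon^{-2-\gamma_0}.
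\]
\end{enumerate}
In case (ii), the tuning and the constants also depend on $q$ and $\gamma_0$.
\end{theorem}

\begin{proof}
Write $\mathcal A_k=\mathcal A(2^{-k}\varepsilon)$. Theorem~\ref{thm:approx} gives $\|\mathcal A_k-\pi(\varphi)\|_2\le C2^{-k}\varepsilon$. Hence the second term of \eqref{eq:est} has second moment
\[
\sum_{k\ge1}\frac{\E|\mathcal A_k-\mathcal A_{k-1}|^2}{\PP_K(k)}\le C\varepsilon^2\sum_{k\ge1}2^{-\gamma k/2}\le C\varepsilon^2.
\]
This proves integrability and the variance bound. By Fubini's theorem,
\[
\E[\widehat\pi_\varepsilon(\varphi)]=\E\mathcal A_0+\sum_{k\ge1}(\E\mathcal A_k-\E\mathcal A_{k-1})=\pi(\varphi).
\]
For (i), take $\gamma$ from Theorem~\ref{thm:approx}. Given $K=k$, the cost is at most $C(2^k/\varepsilon)^{2-\gamma}$. Its mean is therefore at most $C\varepsilon^{-2+\gamma}\sum_k2^{-\gamma k/2}$.

For (ii), choose $0<\gamma<\min\{1,\gamma_0\}$ with $q(2+\gamma)<2-\gamma/2$. Given $K=k$, the cost is at most $C(2^k/\varepsilon)^{2+\gamma}$ by Theorem~\ref{thm:approx}. Its $q$th power is summable against $\PP_K$.
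\end{proof}

\subsection{Discussion}

In case (i), independent copies of $\widehat\pi_{1/2}(\varphi)$ have finite variance and finite mean cost. Their average obeys the central limit theorem at the usual square-root rate in the work. Decreasing $\varepsilon$ gives a better rate still: expected work $\mathsf C$ yields a root mean square error of order $\mathsf C^{-1/(2-\gamma)}$.

The gain must vanish as $d$ grows. For $a=-x$ and $b=\sqrt2I_d$, the problem is Gaussian integration of Lipschitz functions. Bakhvalov's lower bound says that randomized integration over the Lipschitz unit ball of a $d$-dimensional cube with $n$ evaluations has error at least $cn^{-1/2-1/d}$; see \cite{novak}. This forces $\gamma\le4/(d+2)$. Our proof gives an exponent of order $\alpha\beta^4d^{-3}$ for $d\ge2$, which we have not optimized. The constants are large, so Theorem~\ref{thm:main} is a complexity result, and we report no experiments.

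Condition (H3) is needed only for the cost of evaluating $\zeta_2$ along a path. A path meets about $4^k$ cubes of side $2^{-k}$, and each requires about $4^{-k(1+\alpha)}e^{-2}$ samples at accuracy $e$. For $\alpha=0$, the two powers of $4^k$ cancel. We do not obtain finite variance together with finite expected cost when $d\ge2$ and $\xi_2$ is merely Lipschitz. Nor do we decide the conjecture of \cite{acj} about the variance of their own estimator.

\section{Conclusion}\label{sec:conc}

Stationary expectations of dissipative Lipschitz MVSDEs admit unbiased estimators of finite variance. Under a mild condition on the kernel in the noise, the expected cost is finite and the convergence is faster than Monte Carlo. Three questions remain.
\begin{itemize}
\item Can (H3) be removed from Theorem~\ref{thm:main}(i)?
\item What is the best exponent $\gamma$ in dimension $d$?
\item Does the result extend to drifts that are dissipative only at large distances?
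\end{itemize}

\appendix
\section{Error and Cost Estimates}

\subsection{Notation}

In error bounds, $c$ and $C$ are positive constants that do not depend on $\varepsilon,\Lambda,\eta_0,n,l$ or $c_*$. We write $u\lesssim v$ for $u\le CT^Cv$. In cost bounds, $\tO$ hides powers of $\log(1/\varepsilon)$ and constants that may also depend on $\eta_0$ and $c_*$.

Until Theorem~\ref{thm:approx}, we condition on the earlier stages and assume that $\zeta^j$ has accuracy $\eta_j$ for all $j\le n$. We take $\eta_0$ small enough that all steps $h$ are admissible in Lemma~\ref{lem:stab}. Conditions (H1--2) are in force throughout.

Up to constant factors, $\theta^2$ equals $\Delta^{\omega+2\kappa}$, $m$ equals $\Delta^{\kappa-\omega}$, and $\eta^2$ equals $\Delta_L^{1+\kappa/2}$. Also $\eta\le e\le\max\{\delta,\eta\}$. Since $\chi\omega=6\kappa$, we obtain
\begin{equation}\label{eq:par}
\begin{gathered}
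m\le Ch/\tau\le CR,\qquad m^{-1-\chi}\le C\theta^2,\qquad \theta^{-2+\chi}\le Cm,\\
R\sqrt h\le R\sqrt H\le CR^{-\beta/2}\le C\theta\le C,\qquad \delta+e\le C\Delta^{1/2+\kappa/4}\le C\sqrt h.
\end{gathered}
\end{equation}
We use these relations freely, and put $\delta_1=\delta+e/\sqrt m$. We denote by $X^\tau_t$, for $t\in\tau\mathbb N_0$, the Euler scheme with step $\tau$ and coefficients $\bar a,\bar b$. It starts from $0$ unless stated otherwise, and it appears only in the proofs.

\subsection{Outline of the Results and Structure}

Section~\ref{app:erg} proves a stability estimate with the sharp factor $\rho$ and applies it to the Euler and lattice chains. Section~\ref{app:links} bounds the three types of link. Section~\ref{app:stage} shows that a stage improves the field, counts its cost, and deduces Theorem~\ref{thm:approx}. The computed fields may be discontinuous; the error estimates use only their accuracy.

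\subsection{Ergodicity and Stability}\label{app:erg}

Put $\bar\lambda=\lambda-L_a\ell_1$ and $\bar L=L_b(1+\ell_2)$. Then $\bar a$ is Lipschitz with $\langle x-x',\bar a(x)-\bar a(x')\rangle\le-\bar\lambda|x-x'|^2$, and $\bar b$ is $\bar L$-Lipschitz. By $2uv\le u^2+v^2$,
\begin{equation}\label{eq:diss}
-2\bar\lambda u^2+2L_a\ell_1uv+(\bar Lu+L_b\ell_2v)^2\le-c_1u^2+c_2v^2,\qquad u,v\ge0.
\end{equation}

\begin{lemma}\label{lem:stab}
Let $D_{k+1}=D_k+\tau\mathsf A_k+\mathsf N_k$ be adapted and square integrable, with $\mathsf A_k$ being $\cF_k$-measurable and $\E[\mathsf N_k|\cF_k]=0$. Suppose there are $\cF_k$-measurable $e_k\ge0$ with $\|e_k\|_2\le\bar e$ such that
\begin{gather*}
\langle D_k,\mathsf A_k\rangle\le-\bar\lambda|D_k|^2+L_a\ell_1e_k|D_k|,\qquad |\mathsf A_k|\le C(|D_k|+e_k),\\
\E[|\mathsf N_k|^2|\cF_k]\le\tau(\bar L|D_k|+L_b\ell_2e_k)^2.
\end{gather*}
If $\tau$ is below a fixed threshold, then $\|D_k\|_2\le\exp(-ck\tau)\|D_0\|_2+(\rho+C\tau)\bar e$.
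\end{lemma}

\begin{proof}
Expanding the square and using \eqref{eq:diss} gives
\[
\E|D_{k+1}|^2\le(1-c_1\tau+C\tau^2)\E|D_k|^2+(c_2\tau+C\tau^2)\bar e^2.
\]
Iterate this inequality and take square roots.
\end{proof}

In particular, two Euler schemes started from $x$ and $x'$ with the same noise stay within $|x-x'|$ of each other in $L^2$.

\begin{lemma}\label{lem:euler}
For each $\Lambda\in[1,\infty]$ there is a unique stationary law $\pi^\Lambda\in\mathcal P_2$, where $\pi^\infty=\pi$. There is $\beta\in(0,1]$ such that, uniformly in $\Lambda$, in small $\tau$ and in $t$,
\[
\E|X_t^\tau|^{2+\beta}\le C,\qquad \cW_2(\mathrm{Law}(X_t^\tau),\pi^\Lambda)\le C\{\sqrt\tau+\exp(-ct)\},\qquad \cW_2(\pi^\Lambda,\pi)\le C\Lambda^{-\beta/2}.
\]
\end{lemma}

\begin{proof}
The truncated kernels satisfy (H1) with the same constants, and Lipschitz MVSDEs are well posed for initial laws in $\mathcal P_2$. We obtain $\pi^\Lambda$ as in \cite{wang}. Let $D_t$ be the difference of two solutions with the same noise. It\^o's formula and \eqref{eq:diss}, with $u=|D_t|$ and $v=\|D_t\|_2$, give $\frac d{dt}\E|D_t|^2\le-(c_1-c_2)\E|D_t|^2$. The maps $\mu_0\mapsto\mu_t$, $t>0$, are thus commuting strict contractions of $(\mathcal P_2,\cW_2)$, and they have a unique common fixed point.

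Next, drive stationary solutions $X$ and $X'$ of the original and truncated equations by the same noise. Apply \eqref{eq:diss} with $v=\cW_2(\pi,\pi^\Lambda)+|X_t-\Pi X_t|$, and let $t\to\infty$. This gives
\begin{equation}\label{eq:trunc}
\cW_2(\pi,\pi^\Lambda)\le\rho\big\{\cW_2(\pi,\pi^\Lambda)+\|X_0-\Pi X_0\|_2\big\}.
\end{equation}
So the second moment of $\pi^\Lambda$, and hence $|\bar a(0)|+|\bar b(0)|$, is bounded uniformly in $\Lambda$.

For the second claim, apply Lemma~\ref{lem:stab} to $D_k=X'_{k\tau}-X^\tau_{k\tau}$ with
\[
e_k^2=\frac C\tau\int_{k\tau}^{(k+1)\tau}\E\big[|X'_t-X'_{k\tau}|^2\,\big|\,\cF_k\big]dt,\qquad \|e_k\|_2\le C\sqrt\tau.
\]

For the first claim, write $V_k=1+|X^\tau_{k\tau}|^2$ and $V_{k+1}=V_k(1+Q_k)$. By \eqref{eq:diss} and linear growth,
\[
\E[Q_k|\cF_k]\le-c\tau+C\tau/V_k,\qquad \E[Q_k^2|\cF_k]\le C\tau.
\]
For $q=1+\beta/2$ and $Q\ge-1$, concavity of $(1+Q)^{q-1}$ gives $(1+Q)^q\le1+qQ+\beta Q^2/2$. If $\beta$ is small, then
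\[
\E[V_{k+1}^q|\cF_k]\le(1-c\tau/2)V_k^q+C\tau V_k^{q-1}\le(1-c\tau/4)V_k^q+C\tau.
\]
This proves the moment bound. It passes to $\pi$ by weak convergence and Fatou's lemma. Hence $\|X_0-\Pi X_0\|_2\le C\Lambda^{-\beta/2}$, and \eqref{eq:trunc} gives the last claim.
\end{proof}

\begin{lemma}\label{lem:lattice}
Suppose that the field in \eqref{eq:lattice} has accuracy $e\le C$, that $\Delta$ is a small power of two, and that $T\in\mathbb N$. Then
\[
\|Y^\circ-X_T^\Delta\|_2\le\rho e+CT\Delta.
\]
Moreover, a field $\zeta^0$ of any fixed accuracy $\eta_0$ can be computed and evaluated deterministically, at a cost bounded uniformly in $\Lambda$.
\end{lemma}

\begin{proof}
The rounding error in one step is at most $C\Delta^2(1+|Y_k|)$. Put its conditional mean into the drift and the rest into the martingale term. Lemma~\ref{lem:stab} then applies to $D_k=Y_k-X^\Delta_{k\Delta}$ with $e_k=e+C\Delta(1+|Y_k|)$. Since $\|Y_k\|_2\le C+\|D_k\|_2$, we can absorb the term $C\Delta\max_k\|D_k\|_2$ and obtain $\max_{k\le T/\Delta}\|D_k\|_2\le\rho e+C\Delta$.

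Let $E$ be the event that a state or a rounded increment exceeds $\Delta^{-4/\beta}$ in norm. Chebyshev's inequality gives $\PP(E)\le CT\Delta^{8/\beta-1}$. By H\"older's inequality and Lemma~\ref{lem:euler},
\[
\|X_T^\Delta\mathbf 1_E\|_2\le C\PP(E)^{\beta/6}\le CT\Delta.
\]
This proves the first claim.

A finitely supported law $\nu$ gives the field $\overline\xi_j(\Pi\,\cdot\,,\nu)$, which has accuracy $\cW_1(\nu,\pi^\Lambda)$. Start from the point mass at $0$, and repeatedly replace $\nu$ by the corresponding $\nu^\circ$. One repetition turns accuracy $e$ into
\[
\rho e+C\{T\Delta+\sqrt\Delta+\exp(-cT)\}.
\]
Choose $T$ and then $\Delta$ so that the second term is at most $(1-\rho)\eta_0/2$. A bounded number of repetitions now suffices.
\end{proof}

\subsection{The Links}\label{app:links}

The mean of \eqref{eq:drift} is
\[
a_\tau(x)=\frac1h\int_0^h\E\,\tilde a\big(x+\sigma(x)W_{\lfloor t\rfloor_\tau}\big)dt.
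\]
Since $|a^{(j)}-a^{(j-1)}|\le C\eta_j$, its variance given $y$ is at most $Cn\theta^2\lesssim\theta^2$. Therefore, uniformly in $x$,
\begin{equation}\label{eq:dr}
|a_\tau(x)-\bar a(x)|\le CR\sqrt h,\qquad \|\widehat A(x)-\bar a(x)\|_2\lesssim\theta.
\end{equation}

\begin{lemma}\label{lem:psi}
Fix $x$ and let $w\sim\mathcal N(0,hI_d)$. Then $\E[\hat{\mathsf c}|w]=\mathsf c(x,w)$ and
\begin{equation}\label{eq:quad}
\E|\hat{\mathsf c}-\mathsf c|^2\lesssim h\big(|\sigma(x)|^2\delta^2+e^2/m\big).
\end{equation}
The two corrections in \eqref{eq:psi} have the same conditional mean and covariance given $w$. Each has mean zero, and
\[
\|I_\tau\|_6+\|\Psi\|_2\le CRh,\qquad \|\Psi\|_6\le CR^{3/2}h.
\]
\end{lemma}

\begin{proof}
Let $t=uh$ be a substep time. Given $W_h=w$, we can write $W_t=uw+\sqrt{hu(1-u)}Z$ with $Z$ standard normal. Moreover,
\[
\E[W_{t+\tau}-W_t\mid W_t,W_h=w]=\tau\frac{w-W_t}{h-t}=\frac\tau h\Big(w-\sqrt{\frac{hu}{1-u}}Z\Big).
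\]
Sum over $t$, and note that $g_x(uw)Z$ has mean zero given $w$. This gives $\int\Upsilon=\mathsf c$.

Write $g_x=\bar g+g^e$, where $\bar g(y)=\bar b(x+\sigma(x)y)-\bar b(x)$. Then $\bar g(0)=0$, $|\bar g|_\Lip\le C|\sigma(x)|$ and $|g^e|\le Ce$. Split $\Upsilon=\bar\Upsilon+\Upsilon^e$ accordingly. With $\Xi=1+|w|/\sqrt h+|Z|$,
\begin{equation}\label{eq:upsb}
|\bar\Upsilon|\le C|\sigma(x)|h\,\Xi^2,\qquad |\Upsilon^e|\le Ce\sqrt h\,(1-u)^{-1/2}\,\Xi.
\end{equation}
The average of $(1-u)^{-1}$ is at most $1+\log(h/\tau)$. So the contribution of $\Upsilon^e$ to \eqref{eq:quad} is $\lesssim he^2/m$.

The mean conditional variance of the stratified average of $\bar\Upsilon$ is $(2m)^{-1}\E|\bar\Upsilon(v)-\bar\Upsilon(v')|^2$. Here $v$ and $v'$ are independent uniform points in one uniformly chosen stratum. Call a stratum interior if it lies in $[p^{-1/4},1-p^{-1/4}]^{d+1}$. The other strata have total volume at most $Cp^{-1/4}$. By \eqref{eq:upsb} and the Cauchy--Schwarz inequality, they contribute at most $C|\sigma(x)|^2h^2p^{-1/8}$ to the expectation.

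On an interior stratum, $|u-u'|\le C/p$. Also $|Z-Z'|\le Cp^{-3/4}$, because $(\Phi^{-1})'(t)\le C/\min\{t,1-t\}$. The factor $\sqrt{u(1-u)}$ varies there by at most $Cp^{-1/2}$. The factor $\sqrt{u/(1-u)}$ is at most $p^{1/8}$ and varies by at most $Cp^{-1/4}$. Hence
\[
|\bar\Upsilon(v)-\bar\Upsilon(v')|\le C|\sigma(x)|hp^{-1/4}(\Xi+\Xi')^2.
\]
Since $p^{-1/8}\le m^{-\chi}$, the contribution of $\bar\Upsilon$ to \eqref{eq:quad} is at most $C|\sigma(x)|^2h^2m^{-1-\chi}\le C|\sigma(x)|^2h\delta^2$.

Given $w$, both corrections have mean $\mathsf c$ and covariance $\Cov(I_\tau|w)+\Cov(\hat{\mathsf c}|w)$. They are centred because $\E I_\tau=0$. The Burkholder--Davis--Gundy inequality gives $\|I_\tau\|_6\le CRh$. Jensen's inequality, \eqref{eq:upsb} and $(1-u)^{-1}\le h/\tau\le CR$ give $\|\hat{\mathsf c}\|_6\le CRh$. The bound on $\|\Psi\|_6$ follows. The bound on $\|\Psi\|_2$ holds for the full correction, and the sparse one has the same second moment.
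\end{proof}

\begin{lemma}\label{lem:crude}
Run \eqref{eq:scheme} from any point at the start of any block, with any fixed choice of full or sparse correction at each step. Let $X^h$ have the same starting point and increments $w_i$. Then
\[
\|x_i-X^h_{ih}\|_2\lesssim R\sqrt h,
\]
uniformly in the starting point. If the run starts from $0$, then also
\begin{equation}\label{eq:mom}
\|x_i\|_2+\|\sigma(x_i)\|_2\lesssim1,\qquad \|\tilde b(x_i)-\sigma(x_i)\|_2\lesssim\theta.
\end{equation}
\end{lemma}

\begin{proof}
Let $U$ have the same starting point and the increments $ha_\tau(x_i)+\tilde b(x_i)w_i$. Then $x_i-U_i$ consists of three sums of martingale differences. These are the terms $h(\widehat A_j-a_\tau)(x_j)$, the corrections of completed blocks, and the Gaussian terms. Their $L^2$ norms are $\lesssim\delta$, $\lesssim R\sqrt h$ and $\lesssim\delta$, by \eqref{eq:dr} and Lemma~\ref{lem:psi}. The first claim follows from Lemma~\ref{lem:stab}, applied with step $h$ to $U_i-X^h_{ih}$ and with $e_i=C(R\sqrt h+|x_i-U_i|)$.

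The first part of \eqref{eq:mom} now follows from Lemma~\ref{lem:euler}. For the second part,
\[
|\tilde b(x_i)-\sigma(x_i)|=(|\tilde b(x_i)|-R)_+\le(|\bar b(X^h_{ih})|-R)_++C|x_i-X^h_{ih}|+Ce.
\]
By the moment bound in Lemma~\ref{lem:euler}, the right side has $L^2$ norm $\lesssim R^{-\beta/2}+R\sqrt h\lesssim\theta$.
\end{proof}

\begin{lemma}\label{lem:full}
If the full scheme with substep $\tau$ and $X^\tau$ are driven by the same Brownian motion, then
\[
\|x_{T/h}-X_T^\tau\|_2\le\rho e+CT^C\delta_1.
\]
\end{lemma}

\begin{proof}
For a substep time $t\in[ih,(i+1)h)$, put $y_t=x_i+\sigma(x_i)(W_t-W_{ih})$. Define $U_0=0$ and
\[
U_{t+\tau}=U_t+\tau\tilde a(y_t)+\tilde b(y_t)(W_{t+\tau}-W_t).
\]
We use the filtration generated by $W$ and by the auxiliary variables of completed steps. Over step $i$, the stochastic terms of $U$ add up to $\tilde b(x_i)w_i+I_\tau$. Hence $x_i-U_{ih}$ consists of four sums of martingale differences.
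\begin{itemize}
\item The terms $h\widehat A_j(x_j)-\tau\sum_t\tilde a(y_t)$, with $t$ ranging over step $j$. Their sum has norm $\lesssim\sqrt h\,\theta=\delta$.
\item The terms $(\hat{\mathsf c}-\hat{\mathsf c}')/\sqrt2$ of completed blocks. Their sum has norm $\lesssim\delta_1$, by \eqref{eq:quad} and \eqref{eq:mom}.
\item The Gaussian terms. Their sum has norm at most $s\sqrt{dT/H}\lesssim\delta$.
\item The terms $-I_\tau$ of the current block. Their sum has norm at most $CR\sqrt{hH}\le C\delta$.
\end{itemize}
So $\|x_i-U_{ih}\|_2\lesssim\delta_1$.

Within step $i$, the difference $y_t-U_t$ has three further terms. The first is $(\sigma-\tilde b)(x_i)(W_t-W_{ih})$, the second is a partial sum of the drift, and the third is a partial sum of $I_\tau$. By \eqref{eq:mom} and Lemma~\ref{lem:psi}, their norms are $\lesssim\theta\sqrt h$, $\lesssim h$ and $\lesssim Rh$. Each is $\lesssim\delta$, so $\|y_t-U_t\|_2\lesssim\delta_1$.

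Finally, $|\tilde a-\bar a|\le L_a\ell_1e$ and $|\tilde b-\bar b|\le L_b\ell_2e$. Lemma~\ref{lem:stab} therefore applies to $U-X^\tau$ with $e_k=e+C|y_{k\tau}-U_{k\tau}|$. The claim follows, since $\tau e\le C\delta$.
\end{proof}

\begin{lemma}\label{lem:sparse}
A link of type (b) satisfies $\|Y-Y'\|_2\lesssim\sqrt\Delta$.
\end{lemma}

\begin{proof}
Let $x_i$ and $x_i'$ be the runs with substeps $\Delta$ and $\Delta'$. Let $\Psi_i^\circ$ be the sparse correction with $\hat{\mathsf c}$ replaced by $\mathsf c$. Define $U_0=0$ and
\[
U_{i+1}=U_i+ha_\Delta(x_i)+\tilde b(x_i)w_i+\Psi_i^\circ,
\]
and define $U'$ likewise. As in Lemma~\ref{lem:full}, $x_i-U_i$ consists of drift noise, quadrature errors, Gaussian terms and the corrections of the current block. The same bounds give $\|x_i-U_i\|_2+\|x_i'-U_i'\|_2\lesssim\delta_1$.

Condition on the past at step $i$. For a Brownian path $W$ on $[0,h]$, put $z_t=\sigma(x_i)W_{\lfloor t\rfloor_\Delta}$, $z_t'=\sigma(x_i')W_{\lfloor t\rfloor_{\Delta'}}$ and
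\[
\mathcal J(W)=\int_0^h\{\tilde b(x_i+z_t)-\tilde b(x_i'+z_t')\}dW_t.
\]
The increment of $D=U-U'$ is $h\mathsf A_i+\mathsf N_i$, where
\begin{align*}
\mathsf A_i&=\frac1h\int_0^h\E\{\tilde a(x_i+z_t)-\tilde a(x_i'+z_t')\}dt,\\
\mathsf N_i&=\E[\mathcal J(W)|W_h=w_i]+B\sqrt{R/2}\,\{\mathcal J(W')-\mathcal J(W'')\}.
\end{align*}
The variance decomposition and It\^o's isometry give
\[
\E|\mathsf N_i|^2=\E|\mathcal J(W)|^2=\int_0^h\E|\tilde b(x_i+z_t)-\tilde b(x_i'+z_t')|^2dt.
\]
In $\mathsf A_i$ and in this integral, compare the differences with $\bar a(U_i+z_t)-\bar a(U_i'+z_t)$ and $\bar b(U_i+z_t)-\bar b(U_i'+z_t)$. The errors have conditional $L^2$ norm at most a constant times
\[
e+|x_i-U_i|+|x_i'-U_i'|+\sqrt h\,|x_i-x_i'|+\sqrt\Delta\,|\sigma(x_i)|.
\]
Here we used $|\sigma(x)-\sigma(x')|\le C(|x-x'|+e)$, which holds because projection onto a ball is $1$-Lipschitz.

The common shift $z_t$ preserves the dissipativity of $\bar a$ and the Lipschitz bound of $\bar b$. Lemma~\ref{lem:stab} thus applies with $e_i$ a constant multiple of the last display. By Lemma~\ref{lem:crude}, $\|e_i\|_2\lesssim e+\delta_1+Rh+\sqrt\Delta\lesssim\sqrt\Delta$.
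\end{proof}

\begin{lemma}\label{lem:lind}
For $\tau\in\{\Delta,\Delta'\}$, Algorithm~\ref{alg:link} is a link from $\mathsf F_{l,\tau}$ to $\mathsf S_{l,\tau}$, and
\[
\E[\mathsf w^2]\lesssim1,\qquad \E[\mathsf w^2|Y-Y'|^2]\lesssim\Delta^{3/2}.
\]
\end{lemma}

\begin{proof}
Let $|f|_\Lip\le1$. Let $E_i$ be the mean of $f(x_{T/h})$ when the corrections are sparse before step $i$ and full from step $i$ on. Then
\[
\mathsf S_{l,\tau}(f)-\mathsf F_{l,\tau}(f)=\sum_{i=0}^{T/h-1}(E_{i+1}-E_i).
\]
Fix $i$. Let $u(z)$ be the mean of $f(x_{T/h})$ for the full scheme restarted from $z$ at the end of the block containing step $i$. By Lemma~\ref{lem:crude} and the contraction of Euler schemes, restarts from $z$ and $z'$ with common randomness have outputs at $L^2$ distance
\begin{equation}\label{eq:restart}
\lesssim|z-z'|+R\sqrt h.
\end{equation}
Hence $u_s(z)=\E u(z+sG)$ is smooth, with bounded derivatives of each positive order. Differentiating the Gaussian density gives
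\begin{equation}\label{eq:herm}
D^3u_s(z)[v,v,v]=s^{-3}\E\big[\{u(z+sG)-u(z)\}\{\langle G,v\rangle^3-3|v|^2\langle G,v\rangle\}\big].
\end{equation}
We may subtract $u(z)$ here because the polynomial has mean zero.

Let $z_0$ be the state at the end of the block, with $\Psi_i$ and the last Gaussian term left out. Then
\[
E_{i+1}-E_i=\E u_s(z_0+\Psi_i^{\mathsf S})-\E u_s(z_0+\Psi_i^{\mathsf F}).
\]
Corrections do not affect the path inside their own block. So $\Psi_i$ and $z_0$ are conditionally independent given $(x_i,w_i)$. Expand $u_s$ about $z_0$ to second order. By Lemma~\ref{lem:psi}, the two Taylor polynomials have the same expectation. The integral remainders have expectations
\[
\tfrac16\E\,D^3u_s(z_0+\Theta\Psi_i)[\Psi_i,\Psi_i,\Psi_i].
\]
Now insert \eqref{eq:herm}. Sampling $i$ contributes a factor $T/h$, and sampling the sign contributes $2\varsigma$. This gives the weight in Algorithm~\ref{alg:link} and proves the link identity.

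By \eqref{eq:par}, $s^2=\theta^2hH\ge chR^{-5}$ and $h\le C\Delta R$. Lemma~\ref{lem:psi} then gives
\[
\E[\mathsf w^2(1+|G|^2)]\lesssim h^{-2}s^{-6}R^9h^6\lesssim hR^{24}\lesssim\Delta R^{25}\le1.
\]
Given steps 1 and 2 of the algorithm, \eqref{eq:restart} bounds the second moment of $Y-Y'$ by $CT^CR^2h(1+|G|^2)$. Thus $\E[\mathsf w^2|Y-Y'|^2]\lesssim\Delta^2R^{28}\le\Delta^{3/2}$, since $r\le1/64$.
\end{proof}

\subsection{Accuracy and Cost of the Stages}\label{app:stage}

\begin{prop}\label{prop:stage}
Choose $c_*$ large and $\eta_0$ small. Then, outside an event of probability at most $C(\Lambda/\eta^2)^d\exp(-J/8)$, the field $\zeta^{n+1}$ has accuracy $\eta_{n+1}$ and $|\hat\nu_\infty(\varphi)-\pi^\Lambda(\varphi)|\le\eta_{n+1}$.
\end{prop}

\begin{proof}
We first bound the bias. At level $L$, both $\delta$ and $\sqrt{\Delta'}$ are at most $C\eta^{1+c}$, and $m^{-1/2}\le C\eta^c$. In particular, $e=\eta$ there if $\eta_0$ is small. Compare $\mu=\mathsf S_{L,\Delta'}$ in turn with $\mathsf F_{L,\Delta'}$, with the law of $X_T^{\Delta'}$, and with $\pi^\Lambda$. Lemmas~\ref{lem:lind}, \ref{lem:full} and \ref{lem:euler} give
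\begin{equation}\label{eq:bias}
\cW_1(\mu,\pi^\Lambda)\le\rho\eta+CT^C(\Delta^{3/4}+\delta_1)+C\sqrt{\Delta'}+C\exp(-cT)=(\rho+o(1))\eta.
\end{equation}
The term $o(1)$ tends to zero with $\eta$, uniformly in $n$ and $\Lambda$.

Next we bound the variance. Every link satisfies $\E\mathsf w^2\lesssim1$ and $\E[\mathsf w^2|Y-Y'|^2]\lesssim V$. For type (a), compare both outputs with the same Euler scheme, using Lemmas~\ref{lem:lattice} and \ref{lem:full} and the last relation in \eqref{eq:par}. For types (b) and (c), use Lemmas~\ref{lem:sparse} and \ref{lem:lind}. There are at most $CT$ links. In \eqref{eq:nu}, use the Lipschitz constant of $f$ when $M\ge N$, and its supremum norm for the other random terms. This gives
\[
\Var\nu_M(f)\lesssim T^{-c_*}\eta^2|f|_\Lip^2+\|f\|_\infty^2/M,
\]
where the last term is absent if $M=\infty$.

Let $Q$ have side $2^{-k}$. On its closure, $|\mathcal I_Q(\cdot,y)-\xi_2(\cdot,y)|\le C2^{-k(1+\alpha)}$. This follows from Taylor's formula if $\alpha>0$, and from (H1) if $\alpha=0$. For a node $z$, the function $\mathcal D_Q(z,\cdot)$ is therefore bounded by $C2^{-k(1+\alpha)}$ when $k\ge1$. It is also $C$-Lipschitz, being a bounded linear combination of functions $\xi_2(z',\cdot)$. Hence, for large $c_*$, every value $\nu_M(f)$ used in Section~\ref{sec:update} has standard deviation at most $\eta/T$. So does $\nu_\infty(\varphi)$.

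By the inequalities of Chebyshev and Hoeffding, each median is within $2\eta/T$ of $\mu(f)$, except with probability at most $\exp(-J/8)$. There are at most $C(\Lambda/\eta^2)^d$ medians. Suppose that none fails. The functions $\mathcal D_{Q_k(x)}$ sum to $\mathcal I_{Q_{k_*}(x)}$, and $k_*\le C\sqrt T$. So
\[
\sup_x|\zeta_j^{n+1}(x)-\overline\xi_j(\Pi x,\mu)|\le C\eta/\sqrt T+C\eta^2=o(\eta),\qquad j=1,2.
\]
By \eqref{eq:bias}, the new field has accuracy $(\rho+o(1))\eta$, and the same bound holds for the error of $\hat\nu_\infty(\varphi)$. For small $\eta_0$, this is at most $(1+\rho)\eta/2=\eta_{n+1}$.
\end{proof}

From now on $c_*$ and $\eta_0$ are fixed. Put $\alpha'=1$ if $d=1$, and $\alpha'=\alpha$ otherwise. Thus $\alpha'>0$ under (H3).

\begin{prop}\label{prop:cost}
The expected cost of stage $n$ is $\tO(\eta^{-2-8r})$. If (H3) holds and $r=\chi\alpha'/16$, it is $\tO(\eta^{-2+\chi\kappa/2})$.
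\end{prop}

\begin{proof}
\emph{Stored fields.} Since $V\le\Delta_{l_*}\le\eta^\chi$, every link has $N=\tO(\eta^{-2+\chi})$. The law $\nu^\circ$ has at most $C\Delta_{l_*}^{-6d/\beta}\le C\eta^{-3/8}$ atoms. So one value $\hat\nu_M(f)$ costs $\tO(\min\{M,\eta^{-2+\chi}\})$. The same holds for each earlier stage, with its own $\eta$.

It follows that a value of $a^{(j)}$ costs $\tO(\eta_j^{-2+\chi})$. Since $\mathsf p_j\eta_j^{-2+\chi}\le\theta^{-2+\chi}\le Cm$, a sample of $\widehat A$ has expected cost $\tO(m)$. For the field used at level $l$, computing $\widehat{\mathcal D}_Q$ on a cube of side $2^{-k}$ costs
\begin{equation}\label{eq:cube}
\tO\big(1+e^{-2}\min\{4^{-k(1+\alpha)},e^\chi\}\big).
\end{equation}
By the definition of $j(l)$, we have $e\ge\eta_0\delta$. If $j(l)=0$, the field costs $\mathcal O(1)$ per evaluation and needs no cubes.

\emph{The number of cubes.} Consider a run as in Lemma~\ref{lem:crude}, started from a point with $L^2$ norm $\lesssim1$ and driven by new randomness. By \eqref{eq:mom} and Lemma~\ref{lem:psi}, this includes the two continuations in Algorithm~\ref{alg:link}. Step $i$ evaluates $\tilde b$ at no more than $CR$ points $z=x_i+\sigma(x_i)y$. The sum of $|y|^2$ over these points has mean at most $CRh$. Lemma~\ref{lem:crude} gives
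\[
\E\Sigma\lesssim R^3,\qquad\text{where }\Sigma=\sum_i\sum_z|z-X^h_{ih}|^2.
\]
At most $4^k\Sigma$ of the points are farther than $2^{-k}$ from the Euler path.

Split the Euler path into its drift and martingale parts. Stop each time the martingale part has moved by $2^{-k}$, or the variation of the drift part has grown by $2^{-k}$, since the previous stop. The martingale increments between stops are orthogonal. The final second moment of the martingale and the mean total variation of the drift are both $\lesssim1$. So the expected number of stops is $\lesssim4^k+2^k$.

Balls of radius $2^{1-k}$ about the initial and stopped positions cover the Euler path, and $\Pi$ is $1$-Lipschitz. The expected number of cubes of side $2^{-k}$ that the run needs is therefore $\lesssim R^34^k$. If $d=1$, all the points lie within $\max_i|X^h_{ih}|+\Sigma^{1/2}$ of the origin. Doob's inequality then improves the count to $\lesssim R^32^k$.

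\emph{One run.} Charge the term $1$ in \eqref{eq:cube}, and the searches, to the evaluations of $\tilde b$. For the other term, use
\[
4^k\min\{4^{-k(1+\alpha)},e^\chi\}\le e^{\chi\alpha/(1+\alpha)}\le e^{\chi\alpha/2},
\qquad 2^k\min\{4^{-k},e^\chi\}\le e^{\chi/2},
\]
for $d\ge2$ and $d=1$ respectively. Sum over $k$ and use $3\kappa\le r$. The expected cost of the cubes is
\begin{equation}\label{eq:fieldcost}
\tO\big(R^3\delta^{-2+\chi\alpha'/2}\big)=\tO\big(\Delta^{-1+\kappa}\,\Delta^{\chi\alpha'/4-4r}\big).
\end{equation}
Apart from the cubes, a sparse step has expected cost $\tO(m+h/(R\tau))=\tO(m)$. So a sparse run costs $\tO(m/h)=\tO(\Delta^{-1+\kappa})$. Full corrections are simulated only with $\tau\ge\Delta/2$, so any other run costs $\tO(\Delta^{-1})$.

\emph{The total.} The lattice chain has $\mathcal O(\eta^{-3/8})$ states, as many possible increments, and $T/\Delta_{l_*}=\tO(\eta^{-1/16})$ steps. Its coefficients cost $\tO(\Delta_{l_*}^{-2})$ per state. Computing $\nu^\circ$ and drawing from it thus cost $\tO(\eta^{-1})$.

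Since $V\ge c\eta^2$, we have $N=\tO(V\eta^{-2})$. If $r=\chi\alpha'/16$, the last factor in \eqref{eq:fieldcost} is $1$. The product of $V$ and the expected cost of one sample is then $\tO(\Delta^\kappa)$ for type (b), and $\tO(\Delta^{\kappa/2})$ for the other types. Since $\Delta\le\eta^\chi$, summing over links and replicates gives $\tO(\eta^{-2+\chi\kappa/2})$. In general, the last factor in \eqref{eq:fieldcost} is at most $\Delta^{-4r}\le C\eta^{-8r}$, which gives the first claim.
\end{proof}

\begin{theorem}\label{thm:approx}
Assume (H1--2) and $|\varphi|_\Lip\le1$. For any $\gamma>0$, Algorithm~\ref{alg:approx} can be tuned so that
\[
\|\mathcal A(\varepsilon)-\pi(\varphi)\|_2\le C\varepsilon
\]
and its cost never exceeds $C\varepsilon^{-2-\gamma}$. Under (H3), the cost bound improves to $C\varepsilon^{-2+\gamma}$, with $r=\chi\alpha'/16$ and $\gamma=\chi\kappa/3$.
\end{theorem}

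\begin{proof}
For the first claim, choose $r\le1/64$ with $8r<\gamma$. Step 2 has $\mathcal O(\log(1/\varepsilon))$ stages, and each has $\eta\ge\eta_0\varepsilon$. Choose $J$ as a large multiple of $\log(1/\varepsilon)$. Then the failure probabilities in Proposition~\ref{prop:stage} sum to at most $1/8$.

Count the cost of a stage only on the event that its input fields have their intended accuracies. By Proposition~\ref{prop:cost}, the resulting total has mean at most a number $\mathsf B$. In general $\mathsf B=\tO(\varepsilon^{-2-8r})$, and under (H3), with the stated $r$, we have $\mathsf B=\tO(\varepsilon^{-2+\chi\kappa/2})$. Take $8\mathsf B$ as the budget.

By Markov's inequality, with probability at least $3/4$ no stage fails and the budget is respected. On that event the recorded value is within $\varepsilon$ of $\pi^\Lambda(\varphi)$. By Lemma~\ref{lem:euler}, it is within $C\varepsilon$ of $\pi(\varphi)$.

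By Hoeffding's inequality, the median in step 3 has this accuracy except with probability at most $\varepsilon^2$. The final interval has bounded length and contains $\pi(\varphi)$. The mean square error is therefore at most $C\varepsilon^2$. The cost is always $\tO(\mathsf B)$, and the strict inequalities $8r<\gamma$ and $\chi\kappa/3<\chi\kappa/2$ absorb the logarithms.
\end{proof}

\end{document}
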